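# It is undecidable whether a lottery improves the optimal Wasserstein-robust commitment

Claude

*Autonomous unpublished manuscript*

## Abstract

In a distributionally robust Stackelberg game, a leader commits to a mixed strategy and is evaluated against the worst distribution of follower utilities in an ambiguity set. Ananthanarayanan and Kroer proved that an optimal commitment exists, and proposed a mixed-integer-programming method for the case of a Wasserstein ball. We ask how far their guarantee can be improved by drawing the commitment from a lottery, when the follower observes the draw but the distribution of utilities does not depend on it. The best lottery matches the guarantee of a leader who is told the true distribution, and it can raise the leader's value from $0$ to nearly $1$. Our main result is that it is undecidable whether any improvement is possible. This holds for normal-form games of one fixed size, with a single nominal utility, the Frobenius metric, and any fixed integer Wasserstein exponent and positive rational radius. In the same setting, approximating the value of the best lottery to an accuracy $\varepsilon$ given in binary is EXP-complete. For games of a suitable fixed size, deterministic time $(1/\varepsilon)^{\Theta(1)}$ is both sufficient and unconditionally necessary.

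## 1 Introduction

In a Stackelberg game, a leader announces a mixed strategy and a follower best responds. When the follower's utility is known, linear programming finds an optimal commitment in polynomial time [3]. When only a distribution over utilities is known, the game is a Bayesian Stackelberg game and the problem is NP-hard [3].

Often the distribution is uncertain as well. Ananthanarayanan and Kroer [1] let it range over an ambiguity set $\mathcal D$, and define the optimal distributionally-robust commitment through
$$\mathrm{OPT}=\max_{x}\ \inf_{\mu\in\mathcal D}\ \mathbb E_{u\sim\mu}\,h(x,u).$$
Here $h(x,u)$ is the leader's payoff when a follower with utility $u$ best responds to the mixed strategy $x$. They prove that the maximum is attained. For a Wasserstein ball they dualize the inner problem and solve a sequence of mixed-integer programs (MIPs). Hardness of approximation is known for neighboring models, in which the follower responds suboptimally [8] or uses a convex risk measure [17].

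In this formula, $\mu$ is chosen after $x$. If $\mu$ describes a fixed but unknown population of followers, the leader can do better by drawing $x$ at random and announcing the outcome. Such a lottery differs from a mixed strategy, because the follower sees the draw. It amounts to a mixed strategy together with a public signal about the realized action, a form of commitment studied for known priors by Xu et al. [19].

Randomization is known to help in nonconvex distributionally robust optimization [4]. Optimal randomized decisions have been computed for mixed-integer programs [5] and for network interdiction [16], and characterized in robust delegation [12]. One might therefore expect the method of [1] to extend to lotteries. At the least, one might expect a test for whether a given optimal commitment can be improved.

We show that no such test exists. Familiar undecidable problems about games involve unbounded play or moves from an infinite set of integers [15, 18]. Here the game is played once, and the input consists of two rational matrices of fixed size. We know of no earlier undecidability or EXP-hardness result for distributionally robust commitment in normal-form games.

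### 1.1 Our contributions

We use the Wasserstein model of [1]. Follower utilities range over $[0,1]^{n\times m}$ with the Frobenius metric. The exponent $t\ge1$ is any fixed integer and the radius $\theta>0$ is any fixed rational, which includes the values $t=2$ and $\theta=0.1$ from the experiments of [1]. Let $\mathrm{ROPT}$ be the value of the best lottery.

We first record how large the improvement can be. By a minimax argument, $\mathrm{ROPT}$ is the infimum of the Bayesian Stackelberg value over the ball. A simple example has $\mathrm{OPT}=0$ and $\mathrm{ROPT}\ge1-O(n^{-1/2})$.

Our main result is that deciding whether $\mathrm{ROPT}>\mathrm{OPT}$ is equivalent to the halting problem (Theorem 3). This holds for games of one fixed size with one nominal utility, even when an optimal commitment is supplied. Consequently, no algorithm can turn every instance into an exact mixed-integer linear, conic or polynomial program for $\mathrm{ROPT}$ with bounded integer variables.

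Next we consider approximation. The value $\mathrm{ROPT}$ can be computed within $\varepsilon$ in time $(nm/\varepsilon)^{O(nm)}$ times a polynomial in the input length (Theorem 1). With $\varepsilon$ in binary the problem is EXP-complete, and a positive power of $1/\varepsilon$ in the running time is unavoidable for deterministic algorithms. Both statements hold already for one fixed game size and one nominal utility (Theorem 4).

Both lower bounds come from one construction (Theorem 2), in which the worst-case distributions in a Wasserstein ball encode solutions of a system of linear functional inequalities. Three earlier ideas lie behind the proofs. Pinning down a worst-case distribution by a continuum of thresholds is familiar from robust pricing [2]. Feigenbaum, Koller and Shor [7] encode computations in mixed strategies of zero-sum games whose payoffs are given by circuits. Counter machines have been encoded in linear arithmetic with unary predicates [11]. Our task is to obtain this expressive power from best responses and a Euclidean transport cost alone.

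## 2 Lotteries over Commitments

The leader has $n$ actions, the follower has $m$ actions, and $\Delta^l$ is the set of leader mixed strategies. The leader utility $u_l$ and the follower utility $u$ lie in $E^f=[0,1]^{n\times m}$, and both are extended linearly to mixed strategies. Let $BR(x,u)$ be the set of pure best responses to $x$, and put
$$h(x,u)=\max_{a\in BR(x,u)}u_l(x,a),\qquad h^-(x,u)=\min_{a\in BR(x,u)}u_l(x,a).$$
As in [1], ties favor the leader. The function $h^-$ is only a tool for the proofs.

Let $d$ be the Frobenius distance. The Wasserstein distance $W_t(\mu,\nu)$ is the infimum of $(\mathbb E\, d(u,u')^t)^{1/t}$ over couplings of $\mu$ and $\nu$. For a nominal distribution $\nu=\sum_{j=1}^k\nu_j\delta_{\hat u_j}$, the ambiguity set is
$$\mathcal D=\{\mu\in\mathcal P(E^f):W_t(\mu,\nu)\le\theta\}.$$
An *instance* consists of $u_l$ and $\nu$, with rational data. The parameters $t$ and $\theta$ are fixed, and constants may depend on them.

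The worst-case utility of $x$ is $g(x)=\inf_{\mu\in\mathcal D}\mathbb E_\mu h(x,u)$, and $\mathrm{OPT}=\max_x g(x)$. A maximizer is a *distributionally robust strong Stackelberg solution* (DRSSS). The Bayesian Stackelberg value of $\mu$ is $B(\mu)=\max_x\mathbb E_\mu h(x,u)$.

**Definition 1 (Randomized value).** A *lottery* is a Borel probability measure $\pi$ on $\Delta^l$. The randomized value is
$$\mathrm{ROPT}=\sup_\pi\ \inf_{\mu\in\mathcal D}\ \mathbb E_{x\sim\pi}\,\mathbb E_{u\sim\mu}\,h(x,u).$$

Clearly $\mathrm{ROPT}\ge\mathrm{OPT}$. Revealing $\mu$ to the leader would not raise the guarantee any further.

**Proposition 1.** *An optimal lottery exists, and $\mathrm{ROPT}=\inf_{\mu\in\mathcal D}B(\mu)$.*

*Proof.* We use the Kneser–Fan minimax theorem [6]. It states that max–inf equals inf–max for a function on a product of two convex sets that is affine in each argument, provided that the first set is compact Hausdorff and the function is upper semicontinuous on it.

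The lotteries form a weakly compact convex set, and $\mathcal D$ is convex. For each $\mu$, the map $x\mapsto\mathbb E_\mu h(x,u)$ is bounded and upper semicontinuous [1, proof of Lemma 2]. Its integral against $\pi$ is therefore upper semicontinuous in $\pi$, and has maximum $B(\mu)$. ∎

**Proposition 2.** *There are $n\times(n+1)$ instances with $k=1$, $\mathrm{OPT}=0$ and $\mathrm{ROPT}\ge1-O(n^{-1/2})$.*

*Proof.* Number the columns $0,\dots,n$. The leader receives $0$ in column $0$ and $1$ elsewhere. Put $c=\min(\theta,1)/2$. Let $\hat u(i,i)=c$ for $i\in[n]$, and let all other entries of $\hat u$ be zero.

Given $x$, choose $i$ with the largest $x_i$ and raise entry $(i,0)$ to $2c\le\theta$. Column $0$ becomes the unique best response, so $g(x)=0$.

Now let the leader announce a uniformly random row. Suppose that column $0$ is a best response to a fraction $\psi(u)$ of the rows. Each such row contributes at least $c^2/2$ to $d(u,\hat u)^2$. For $\mu\in\mathcal D$ we have $\mathbb E_\mu d(u,\hat u)\le\theta$, and hence $\mathbb E\psi\le\mathbb E\sqrt\psi\le\theta\sqrt2/(c\sqrt n)$. ∎

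We next show that the adversary can impose unfavorable tie-breaking at a vanishing cost. The perturbation that does this is a standard device in bilevel optimization [13]. For $\delta\in(0,1)$, define
$$u^\delta=(1-\delta)u+\delta(\mathbf 1-u_l)\in E^f,$$
where $\mathbf 1$ is the all-ones matrix. Note that $d(u,u^\delta)\le\delta nm$.

**Lemma 1.** *Suppose that $\|x-x'\|_1\le\eta$ and that every entry of $u'$ is within $\eta$ of the corresponding entry of $u^\delta$. Then $h(x',u')\le h^-(x,u)+5\eta/\delta$.*

*Proof.* Take any $a\in BR(x,u)$ and $a'\in BR(x',u')$. The payoffs $u'(x',\cdot)$ and $u^\delta(x,\cdot)$ differ by at most $2\eta$, so
$$-4\eta\le u^\delta(x,a')-u^\delta(x,a)\le\delta\big(u_l(x,a)-u_l(x,a')\big).$$
Finally, $u_l(x',a')\le u_l(x,a')+\eta$. ∎

**Lemma 2.** *If $W_t(\mu,\nu)\le\theta+\lambda$ with $\lambda\ge0$, then*
$$g(x)\le\mathbb E_\mu h^-(x,u)+\frac{t\lambda}{\theta}\quad\text{for all }x,\qquad \mathrm{ROPT}\le\sup_x\mathbb E_\mu h^-(x,u)+\frac{t\lambda}{\theta}.$$

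*Proof.* Let $\mu^\delta$ be the law of $u^\delta$. Its distance from $\nu$ is at most $\theta'=\theta+\lambda+\delta nm$. With $\alpha=(\theta/\theta')^t$, the mixture $\mu'=\alpha\mu^\delta+(1-\alpha)\nu$ belongs to $\mathcal D$. Lemma 1 with $\eta=0$ gives $\mathbb E_{\mu'}h(x,u)\le\mathbb E_\mu h^-(x,u)+1-\alpha$ for all $x$. Since $1-\alpha\le t(\theta'-\theta)/\theta$, both claims follow as $\delta\to0$. ∎

## 3 Approximating the Randomized Value

The value $\mathrm{OPT}$ can be computed exactly. By Wasserstein duality [9], as applied in [1],
$$g(x)=\sup_{\lambda\ge0}\Big\{-\lambda\theta^t+\sum_{j=1}^k\nu_j\inf_{u\in E^f}\big[\lambda\, d(u,\hat u_j)^t+h(x,u)\big]\Big\}.$$
The functions $h$ and $d^t$ are semialgebraic, so quantifier elimination over the reals returns $\mathrm{OPT}$ as an algebraic number. For $\mathrm{ROPT}$ we have the following approximation algorithm.

**Theorem 1.** *Given an instance and a rational $\varepsilon\in(0,1/2]$, one can compute $\mathrm{ROPT}$ within additive error $\varepsilon$ in time $(nm/\varepsilon)^{O(nm)}$ times a polynomial in the input length.*

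*Proof.* Let $1/\delta\ge2$ be an integer and put $\eta=\delta^2$. Let $U\subset E^f$ consist of the matrices whose entries are multiples of $\eta$. Let $X\subset\Delta^l$ consist of the strategies whose coordinates are multiples of $\eta/n$. This is an $\eta$-net in the $\ell_1$ norm. For $u\in U$, compute rationals $C_{uj}\in[d(u,\hat u_j)^t-\delta^t,\ d(u,\hat u_j)^t]$. Solve the linear program
$$\mathrm{LP}=\min_{\gamma\ge0}\ \max_{x\in X}\sum_{u\in U,\,j}\gamma_{uj}h(x,u)\quad\text{s.t.}\quad\sum_u\gamma_{uj}=\nu_j\ \ \forall j,\qquad\sum_{u,j}\gamma_{uj}C_{uj}\le(\theta+2\delta nm)^t.$$

Given $\mu\in\mathcal D$, map each $u$ to $u^\delta$ and round the result to $U$. Each point moves by at most $2\delta nm$, so this yields a feasible solution. By Lemma 1 its objective is at most $B(\mu)+5\delta$. Proposition 1 then gives $\mathrm{LP}\le\mathrm{ROPT}+5\delta$.

Conversely, an optimal $\gamma$ defines a distribution on $U$ within distance $\theta+3\delta nm$ of $\nu$. Its image under $u\mapsto u^\delta$ is within distance $\theta+4\delta nm$. By Lemma 1, this image holds every $x'\in\Delta^l$ to at most $\mathrm{LP}+5\delta$. Lemma 2 gives $\mathrm{ROPT}\le\mathrm{LP}+5\delta+4t\delta nm/\theta$.

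It remains to choose $\delta=\Theta(\varepsilon/(nm))$. ∎

## 4 Games for Systems of Functional Inequalities

**Definition 2 (System).** A *system* has unknown functions $f_1,\dots,f_r:[0,1]\to\mathbb R$ and $I\ge1$ inequalities
$$V_i(y):=c_i+\sum_{j=1}^r c_{ij}\,f_j(\varphi_{ij}(y))\le0\qquad\text{for all }y\in[0,1].$$
The maps $\varphi_{ij}:[0,1]\to[0,1]$ are affine, all data are rational, and $|c_i|+\sum_j|c_{ij}|\le1$.

- A tuple $f$ is *admissible* if each $f_j$ is $1$-Lipschitz and $f_j(0)=0$.
- A *$\delta$-solution* is a tuple of arbitrary functions with $V_i(y)\le\delta$ for all $i$ and $y$.
- The system is *separately solvable* if each inequality, taken alone, has an admissible solution.

**Theorem 2.** *From a system one can construct, in polynomial time, an instance with $k=1$, $n=2I+O(1)$ and $m=r+I+4$, where $n$ depends only on $I$, $t$ and $\theta$. One of its rows always pays the leader $1/2$. Moreover, for a constant $C=C(t,\theta)$:*

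1. *If the system is separately solvable, then $\mathrm{OPT}=1/2$.*
2. *If the system has an admissible solution, then $\mathrm{ROPT}=1/2$.*
3. *If the system has no $\delta$-solution, where $0<\delta\le1$, then $\mathrm{ROPT}\ge1/2+(\delta/m)^C$.*

The idea is as follows. One family of leader strategies forces the adversary to spend its whole budget in a rigid way: each perturbed utility must favor a single column, by a uniformly distributed amount. The only remaining freedom is how to divide this uniform distribution among the columns, and the division encodes $f$. A second family of strategies evaluates the numbers $V_i(y)$. Additional columns make all other strategies unprofitable.

### 4.1 The construction

Fix the least positive integer $R$ such that $\rho:=(t+1)(\theta/R)^t\le1/2$. The follower's actions are $0$, $p$, and the elements of
$$J=[r]\cup\{e_1,\dots,e_I\}\cup\{o,o'\}.$$
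Put
$$N=|J|,\qquad\kappa=\frac{\rho}{3N},\qquad\gamma=\frac{\kappa}{32},\qquad K=\frac6\kappa.$$
The leader has $2R^2$ identical *base* rows, a *probe* row, a *safe* row, and *test* rows $(i,y)$ for $i\in[I]$ and $y\in\{0,1\}$. The nominal distribution is the point mass at the following matrix $\hat u$.

| row | $0$ | $j\in[r]$ | $e_{i'}$ | $o$ | $o'$ | $p$ |
|---|---|---|---|---|---|---|
| base | $1$ | $0$ | $0$ | $0$ | $0$ | $0$ |
| probe | $0$ | $1$ | $1$ | $1$ | $1$ | $1$ |
| $(i,y)$ | $0$ | $\frac12\varphi_{ij}(y)$ | $\frac12\mathbb 1[i'\ne i]$ | $0$ | $\frac12$ | $\frac12$ |
| safe | $0$ | $0$ | $0$ | $0$ | $0$ | $0$ |

The leader utility is $u_l=\frac12+\frac{\kappa}{16}L$, where
$$\begin{aligned}
L(\text{base},a)&=\mathbb 1[a=p]-\mathbb 1[a\in J],\\
L(\text{probe},a)&=\rho-\mathbb 1[a=p],\\
L((i,y),a)&=\mathbb 1[a\in J]-K\,\mathbb 1[a\in\{e_i,p\}]+\gamma\Big(c_i+\sum_{j=1}^rc_{ij}\big(\tfrac2\kappa\mathbb 1[a=j]-2\varphi_{ij}(y)\big)\Big),\\
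L(\text{safe},a)&=0.
\end{aligned}$$
Since $|L|\le8/\kappa$, the entries of $u_l$ lie in $[0,1]$. The safe row gives $\mathrm{ROPT}\ge\mathrm{OPT}\ge1/2$.

We describe leader strategies by nonnegative weights that need not sum to one. Rescaling the weights does not change best responses. Let $z$ be the total weight of the base rows and $s$ the weight of the probe. Write the weights of $(i,0)$ and $(i,1)$ as $\omega_i(1-y_i)$ and $\omega_iy_i$ with $y_i\in[0,1]$, and put $\omega=\sum_i\omega_i$.

Under $\hat u$, action $0$ pays the follower $z$. Every other action $a$ pays $b_a$, where
$$b_j=s+\tfrac12\sum_i\omega_i\varphi_{ij}(y_i)\ \ (j\in[r]),\qquad b_{e_i}=s+\frac{\omega-\omega_i}2,\qquad b_o=s,\qquad b_{o'}=b_p=s+\frac\omega2.$$
In particular, $s\le b_a\le b_p$ for all $a\in J$.

Suppose that the follower plays $a$ with probability $q_a$, and put $q_J=\sum_{a\in J}q_a$. The weighted expectation of $L$ is
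$$\Pi=\underbrace{\rho s-(z-\omega)q_J+(z-s)q_p}_{\Pi_0}+\sum_i\omega_i\big[\gamma\Psi_i-K(q_{e_i}+q_p)\big],\tag{1}$$
where
$$\Psi_i=c_i+\sum_{j=1}^rc_{ij}\Big(\frac{2q_j}\kappa-2\varphi_{ij}(y_i)\Big).$$
The normalized strategy earns $\frac12+\frac{\kappa}{16}\Pi/(\text{total weight})$.

### 4.2 From solutions to distributions

**Lemma 3.** *Parts 1 and 2 of Theorem 2 hold.*

*Proof.* For $j\in J$ and $v\in[0,1]$, define the *type* $(j,v)$ by changing $\hat u$ in every base row: column $0$ becomes $(1+v)/2$ and column $j$ becomes $(1-v)/2$. This matrix is at distance $R(1-v)$ from $\hat u$.

Let $f$ be any admissible tuple. Define $\mu_f$ by giving mass $1-\rho$ to $\hat u$, and mass $F_j(b)$ to the types $(j,v)$ with $v<b$, where for $b\in[0,1]$
$$F_j(b)=\begin{cases}\kappa\big(2b+\tfrac12f_j(\min(2b,1))\big),&j\in[r],\\[2pt] \kappa b,&j\in\{e_1,\dots,e_I,o'\},\\[2pt] \rho b-\sum_{j'\ne o}F_{j'}(b),&j=o.\end{cases}$$
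For $j\ne o$ the density of $F_j$ lies in $[\kappa,3\kappa]$, so the density of $F_o$ is at least $\kappa$. The densities sum to $\rho$. Hence $\mathbb E\,d(u,\hat u)^t=\rho R^t/(t+1)=\theta^t$, and $\mu_f\in\mathcal D$. We also have
$$f_j(y)=\frac2\kappa F_j(y/2)-2y\qquad(j\in[r],\ y\in[0,1]).\tag{2}$$

By Lemma 2, we may choose how ties are broken. Let the follower play $p$ whenever it is a best response, and otherwise play $0$ whenever that is a best response. Because $b_a\le b_p$ for $a\in J$, the type $(j,v)$ then plays $0$, $j$ or $p$, and $\hat u$ plays $0$ or $p$. In particular $q_j\le3\kappa$ for $j\in[r]$, and so $\Psi_i\le6$.

If $z=0$, then $q_p=1$ and (1) gives $\Pi\le0$. Otherwise rescale so that $z=1$. Comparing the follower's payoffs gives two facts.

- **(a)** Type $(j,v)$ plays $j$ only if $v<b_j$. If $v<b_j$, it plays $j$ or $p$.
- **(b)** Type $(j,v)$ plays $p$ only if $1-\omega\le v\le2s+\omega-1$. For $j=o$ this condition is also sufficient.

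By (b), the perturbed types that play $p$ have total mass at most $\rho\omega$.

*Case 1: $b_p\ge1$.* No type plays $0$, and $\hat u$ plays $p$. Thus $q_p\ge1-\rho\ge1/2\ge\rho$ and $q_J\ge\rho-\rho\omega$. Since $1-s\le\omega/2$,
$$\Pi_0\le(1-s)(q_p-\rho)+(1+\rho)\omega\le2\omega.$$
Therefore $\Pi\le\omega(2+6\gamma-K/2)\le0$.

*Case 2: $b_p<1$.* Now $\omega<2$, every $b_j$ is below $1$, and $\hat u$ plays $0$. Fact (a) gives
$$|q_j-F_j(b_j)|\le q_p,\qquad q_{e_i}+q_p\ge\kappa b_{e_i},\qquad q_J+q_p\ge\sum_{j\in J}F_j(b_j)\ge\rho s+\frac{\kappa\omega}2.\tag{3}$$
The last step uses $b_j\ge s$ and $b_{o'}=s+\omega/2$. Fact (b) gives
$$\kappa(\omega-1)_+\le q_p\le\rho\omega,\qquad\text{and}\qquad q_p>0\ \Rightarrow\ s+\omega\ge1.\tag{4}$$
It follows that $(1-s)q_p\le\omega q_p$ and $(1-\omega)q_p\le sq_p\le\rho s\omega$.

We bound the three parts of (1) in turn. If $\omega\le1$, then
$$\Pi_0\le\rho s-(1-\omega)\Big(\rho s+\frac{\kappa\omega}2\Big)+\rho s\omega+\omega q_p.$$
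If $\omega>1$, then $\Pi_0\le\rho s+(\omega-1)+\omega q_p$. Since $2\rho\le1$, in both cases
$$\Pi_0\le\omega\Big[s+q_p+(\omega-1)_+-\frac\kappa2(1-\omega)_+\Big].\tag{5}$$
Next, splitting the penalty into three equal parts and using (3) and (4),
$$K(q_{e_i}+q_p)\ge2b_{e_i}+2(\omega-1)_++\frac{2q_p}\kappa.\tag{6}$$
Finally, put $\xi_i=b_{e_i}+|1-\omega|$. For $j\in[r]$,
$$\Big|b_j-\tfrac12\varphi_{ij}(y_i)\Big|\le s+\frac{\omega-\omega_i}2+\frac{|1-\omega_i|}2\le2\xi_i.$$
Each such $F_j$ is $3\kappa$-Lipschitz, so (2) and (3) give
$$\Psi_i\le V_i(y_i)+\frac{2q_p}\kappa+12\xi_i.\tag{7}$$
Substitute (5), (6) and (7) into (1). In each summand the coefficient of $q_p$ is $1+\frac1{16}-\frac2\kappa<0$. Using $s\le b_{e_i}$ and $\kappa/2=16\gamma$, we obtain
$$\Pi\le\sum_i\omega_i\Big[-\frac\kappa2\xi_i+\gamma V_i(y_i)+12\gamma\xi_i\Big]=\gamma\sum_i\omega_i\big[V_i(y_i)-4\xi_i\big].\tag{8}$$

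If $f$ solves the system, we have shown that $\Pi\le0$ for every leader strategy. Lemma 2 then gives part 2.

For part 1, fix a leader strategy. Only Case 2 needs attention. The numbers $\xi_i$ do not depend on $f$, and for $i\ne i'$,
$$\xi_i+\xi_{i'}\ge\frac\omega2+2|1-\omega|\ge\frac12.$$
So at most one index has $\xi_i<1/4$. Choose an admissible $f$ that satisfies the inequality with this index, or any admissible $f$ if there is no such index. Admissibility gives $V_{i'}\le1$ for all $i'$, so every term of (8) is nonpositive. By Lemma 2, $g(x)\le1/2$. ∎

### 4.3 From distributions to approximate solutions

**Lemma 4.** *Part 3 of Theorem 2 holds.*

*Proof.* Put
$$\eta=\frac{\delta\kappa^2}{1400(N+1)},\qquad\varepsilon_1=\eta\Big(\frac{\eta^2}{5R^2}\Big)^t.$$
We show that any $\mu\in\mathcal D$ with $B(\mu)\le\frac12+\kappa\varepsilon_1/32$ yields a $\delta$-solution. By Proposition 1 this suffices, because $\kappa\varepsilon_1/32\ge(\delta/m)^C$ for a suitable $C$. Fix such a $\mu$, and let the follower break ties in favor of the leader. Then $\Pi\le\varepsilon_1$ for every strategy of total weight at most $2$.

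*Step 1: decomposing the cost.* For $u\in E^f$, let $\zeta_a$ be the average of $u-\hat u$ over the base rows in column $a$. Let $j^*$ be the first maximizer of $\zeta_j$ over $J$, and put $w=\zeta_{j^*}-\zeta_0\in[0,2]$. By convexity, the base rows contribute at least
$$2R^2\sum_a\zeta_a^2=R^2w^2+R^2(\zeta_{j^*}+\zeta_0)^2+2R^2\sum_{a\ne0,j^*}\zeta_a^2$$
to $d(u,\hat u)^2$. We can therefore write $d(u,\hat u)^2=R^2w^2+\beta^2$ with $\beta\ge0$. The number $\beta$ bounds $|\zeta_{j^*}+\zeta_0|$, each $|\zeta_a|$ with $a\ne0,j^*$, and the absolute value of every entry of $u-\hat u$ outside the base rows.

*Step 2: the budget is nearly exhausted.* Spread weight $1$ evenly over the base rows, and put weight $s\in[0,1]$ on the probe. Then (1) gives $q_J\ge\rho s-\varepsilon_1$. The entries of $u$ lie in $[0,1]$, so an action in $J$ pays the follower at most $\zeta_{j^*}+s$, while action $0$ pays at least $1+\zeta_0$. A response in $J$ therefore requires $w\ge1-s$.

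Put $G(v)=\mu(w\ge v)$. Let $G_0(v)=\rho(1-v)-\varepsilon_1$ on $[0,1]$, and $G_0(v)=0$ for $v>1$. We have just shown that $G\ge G_0$. Since $\mathbb E\,(d(u,\hat u)/R)^t\le\rho/(t+1)$,
$$\mathbb E\Big[\Big(\frac{d(u,\hat u)}R\Big)^t-w^t\Big]+\int_0^\infty tv^{t-1}\big(G(v)-G_0(v)\big)\,dv\le\varepsilon_1.\tag{9}$$
Both integrands in (9) are nonnegative.

If $\beta>\eta$, then $d(u,\hat u)/R-w\ge\sqrt{4+\eta^2/R^2}-2\ge\eta^2/(5R^2)$. The first integrand is then at least $(\eta^2/(5R^2))^t$, and Markov's inequality gives
$$\mu(\beta>\eta)\le\eta.\tag{10}$$
Now let $v\ge\eta$. On $[v-\eta,v]$ we have $G-G_0\ge G(v)-\rho(1-v)_+-\rho\eta$. This interval has weight $v^t-(v-\eta)^t\ge\eta^t$ in (9), and $\varepsilon_1/\eta^t\le\eta/5$. Together with $G\ge G_0$, this gives
$$|G(v)-\rho(1-v)_+|\le\eta\qquad\text{for all }v\ge\eta.\tag{11}$$

*Step 3: reading off the functions.* For $j\in J$ put $F_j(b)=\mu(j^*=j,\ w>1-b)$, and define $f_1,\dots,f_r$ by (2).

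Fix $i$ and $y\in[0,1]$. Spread weight $1$ evenly over the base rows, and put weights $1-y$ and $y$ on $(i,0)$ and $(i,1)$. Then all $b_a$ lie in $[0,1/2]$, with $b_{e_i}=0$ and $b_j=\varphi_{ij}(y)/2$ for $j\in[r]$.

Call $u$ *exceptional* if $\beta>\eta$, or $w\ge1-8\eta$, or $|w-(1-b_j)|\le4\eta$ for some $j\in J$. By (10) and (11), the exceptional utilities have mass at most
$$\chi:=\eta+5\eta+6N\eta=6(N+1)\eta.$$
Let $u$ be nonexceptional. By Step 1, the follower's payoff is within $2\eta$ of $1-w/2$ for action $0$, of $b_{j^*}+w/2$ for action $j^*$, and of $b_a\le1/2$ for every other action $a$. Since $1-w/2>1/2+4\eta$, only $0$ and $j^*$ can be best responses. The unique best response is $j^*$ if $w>1-b_{j^*}$, and $0$ otherwise. In particular, it is neither $p$ nor $e_i$. Thus
$$|q_j-F_j(b_j)|\le\chi\quad(j\in[r]),\qquad q_{e_i}+q_p\le\chi.$$
For this strategy $\Pi_0=q_p\ge0$, so (1) gives
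$$\varepsilon_1\ge\Pi\ge\gamma\Big(V_i(y)-\frac{2\chi}\kappa\Big)-K\chi.$$
Since $\varepsilon_1\le\chi$, we conclude that $V_i(y)\le226\chi/\kappa^2\le\delta$. The tuple $f$ does not depend on $i$ or $y$, so it is a $\delta$-solution. ∎

Lemmas 3 and 4 prove Theorem 2.

## 5 Lower Bounds for Games of Fixed Size

The systems below have bounded coefficients, and an unknown may occur more than once in an inequality. To put them in the form of Definition 2, first divide by a constant. Then replace each repeated occurrence of an unknown $f$ by a fresh copy $f'$, and add the inequalities $\pm\frac12(f(y)-f'(y))\le0$. This preserves admissible solvability and separate solvability. A $\delta$-solution of the new system is an $O(\delta)$-solution of the old one. We use this conversion without further comment.

### 5.1 Undecidability

A two-counter machine has finitely many states. An instruction either increments a counter, or tests a counter for zero and decrements it if it is positive. By Minsky's theorem [14], there is a fixed machine, with states $\sigma_{\rm in}$ and $\sigma_{\rm halt}$, for which the following problem is complete for the recursively enumerable sets: given $a\in\mathbb N$, does the configuration $(\sigma_{\rm in},a,0)$ lead to $(\sigma_{\rm halt},0,0)$?

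**Theorem 3.** *Fix an integer $t\ge1$ and a rational $\theta>0$. There are $n$ and $m$ such that deciding whether $\mathrm{ROPT}>\mathrm{OPT}$, for $n\times m$ instances with $k=1$, is complete for the recursively enumerable sets. It remains undecidable under the promise that $\mathrm{OPT}=1/2$ and that a given pure strategy is a DRSSS.*

*Proof.* The problem is recursively enumerable by Section 3. For hardness, encode the counter values $(a,b)$ by $2^{-a}3^{-b}$. Let $S$, $S_2$ and $S_3$ be the multiplicative monoids generated by $\{\frac12,\frac13\}$, $\{\frac12\}$ and $\{\frac13\}$.

A *rule* $(\sigma,\alpha,\sigma',\alpha',T)$ says that, for every $y\in T$, the configuration $(\sigma,\alpha y)$ is followed by $(\sigma',\alpha'y)$. For the first counter, the rules have the following parameters.

| step | $\alpha$ | $\alpha'$ | $T$ |
|---|---|---|---|
| increment | $1$ | $1/2$ | $S$ |
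| decrement of a positive counter | $1/2$ | $1$ | $S$ |
| successful zero test | $1$ | $1$ | $S_3$ |

For the second counter, exchange $2$ and $3$. Finitely many rules thus describe exactly the steps of the machine.

Put $y_0=2^{-a}$. The system has an unknown $f_\sigma$ for every state, and an unknown $D_T$ for every $T\in\{S,S_2,S_3\}$. Its inequalities are
$$D_T(1)\le0,\qquad D_T(\alpha y)\le D_T(y)\quad\text{for each generator }\alpha\text{ of }T,\tag{12}$$
$$\frac{f_\sigma(\alpha y)}{\alpha^2}-\frac{f_{\sigma'}(\alpha'y)}{\alpha'^2}\le4D_T(y)\quad\text{for each rule},\tag{13}$$
$$f_{\sigma_{\rm in}}(y_0)\ge\frac{y_0^2}2,\qquad f_{\sigma_{\rm halt}}(1)\le0.\tag{14}$$
The numbers of unknowns and inequalities do not depend on $a$. The system is separately solvable: the identity function satisfies the first inequality of (14), and the zero functions satisfy all the others. Theorem 2 therefore produces an instance of fixed size in which $\mathrm{OPT}=1/2$ and the safe row is a DRSSS.

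*Suppose that the halting configuration is not reached.* Let $D_T$ be the distance to $T\cup\{0\}$. This function is admissible, and it satisfies (12) because $1\in T$ and $\alpha T\subseteq T$.

For $y\in S$, put $f_\sigma(y)=y^2/2$ if $(\sigma,y)$ is reached, and $f_\sigma(y)=0$ otherwise. Put $f_\sigma(0)=0$ and interpolate linearly. Every point of $S$ has the form $1/M$ with $M$ an integer. Its distance to any smaller point of $S\cup\{0\}$ is at least $1/(M(M+1))\ge1/(2M^2)$, and the values of $f_\sigma$ at both points lie in $[0,1/(2M^2)]$. Hence $f_\sigma$ is admissible, and (14) holds.

The left side of (13) is nonpositive on $T\cup\{0\}$, because the successor of a reached configuration is reached. It is also Lipschitz with constant $1/\alpha+1/\alpha'\le4$. So (13) holds on all of $[0,1]$, and $\mathrm{ROPT}=1/2$.

*Suppose that the halting configuration is reached.* Consider a $\delta$-solution. In this paragraph, implied constants depend on the finite halting run. By (12), $D_T(y)\le O(\delta)$ for each pair $(T,y)$ used by a step of the run. Dividing (13) by $y^2$ shows that the ratio $f_\sigma(Y)/Y^2$, evaluated at the current configuration $(\sigma,Y)$, drops by at most $O(\delta)$ in each step. By (14), this ratio starts at $1/2-O(\delta)$ or more, and ends at $\delta$ or less. This is impossible for small $\delta$, so $\mathrm{ROPT}>1/2$. ∎

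**Corollary 1.** *No algorithm converts every instance into a finite program with value $\mathrm{ROPT}$ that has a polynomial objective, polynomial or semidefinite constraints, rational data, and explicitly bounded integer variables. This is so even for $k=1$ and the fixed game size of Theorem 3.*

*Proof.* Enumerating the integer variables and applying quantifier elimination would decide whether $\mathrm{ROPT}>1/2$. ∎

### 5.2 An unconditional time lower bound

For approximation we must simulate an exponentially long computation while keeping a gap that is only singly exponentially small. We use the following theorem of Goldwasser, Kalai and Rothblum [10]. Every language in P has a public-coin interactive proof whose verifier uses polynomial time and logarithmic space, with completeness at least $2/3$ and soundness error at most $1/3$. The acceptance probability of such a verifier is computed by maxima and averages, so errors accumulate only additively.

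**Theorem 4.** *Fix an integer $t\ge1$ and a rational $\theta>0$. There are $n$, $m$ and $c>0$ such that the following hold for $n\times m$ instances with $k=1$ and $\mathrm{OPT}=1/2$.*

1. *Given $\varepsilon>0$ in binary, distinguishing $\mathrm{ROPT}=1/2$ from $\mathrm{ROPT}\ge1/2+\varepsilon$ is EXP-complete.*
2. *No deterministic algorithm computes $\mathrm{ROPT}$ within $\varepsilon$ in time $(1/\varepsilon)^c$ times a polynomial in the input length.*

*Proof.* Membership in EXP follows from Theorem 1. By padding and the time hierarchy theorem, there is an EXP-hard language $\mathcal L$ that can be decided on inputs $w$ in time $2^{O(|w|)}$, but not in time $O(2^{|w|})$. Pad its inputs to length $2^{\Theta(|w|)}$ and apply [10]. The padding need not be stored, since the position of the input head can be kept in binary.

This gives a fixed machine with prover states, coin states, and accepting and rejecting terminal states. It uses space $O(|w|)$, and after adding a clock it stops within $2^{O(|w|)}$ steps on every path. Its maximum acceptance probability is at least $2/3$ if $w\in\mathcal L$, and at most $1/3$ otherwise.

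We put this machine in queue form. Its memory is a word of $\ell=O(|w|)$ symbols, with $\ell\ge2$, over a fixed alphabet $\{0,\dots,A-1\}$. Each step removes the first symbol and appends a symbol at the end. To achieve this, use a single tape, mark the head position on it, buffer a symbol in the finite control, and simulate each original step by $O(1)$ full rotations. The number of steps is still at most some $\tau=2^{O(|w|)}$. A nonterminal state $\sigma$ that reads $a$ has two possible moves $(\sigma_0,a_0)$ and $(\sigma_1,a_1)$, which may coincide. Each specifies a new state and an appended symbol.

Put $M=A^{\ell-1}$, and encode the word with base-$A$ value $X$ by $(X+1)/(AM)$. Let $T=\{0,\frac1{M-1},\dots,1\}$, and define
$$\varphi_a(y)=\frac{aM+(M-1)y+1}{AM},\qquad\psi_a(y)=\frac{A(M-1)y+a+1}{AM}.$$
These maps send $[0,1]$ into itself and are $1$-Lipschitz. As $y$ ranges over $T$, $\varphi_a(y)$ ranges over the codes of words that begin with $a$. Removing that symbol and appending $a'$ gives the code $\psi_{a'}(y)$.

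The unknowns are $D$ and one function $f_\sigma$ for each state. For every $\sigma$ and $a$, require
$$f_\sigma(\varphi_a(y))+2D(y)\ \ge\ \begin{cases}f_{\sigma_b}(\psi_{a_b}(y))\ \text{ for }b=0,1,&\sigma\text{ a prover state},\\[2pt] \frac12f_{\sigma_0}(\psi_{a_0}(y))+\frac12f_{\sigma_1}(\psi_{a_1}(y)),&\sigma\text{ a coin state},\\[2pt] 1/(AM),&\sigma\text{ accepting},\\[2pt] 0,&\sigma\text{ rejecting}.\end{cases}\tag{15}$$
With $(\sigma_{\rm in},y_0)$ the initial configuration, require also
$$D(0)\le0,\qquad D\big(v+\tfrac1{M-1}\big)\le D(v)\ \text{ with }v=\tfrac{M-2}{M-1}\,y,\qquad f_{\sigma_{\rm in}}(y_0)\le\frac1{3AM}.\tag{16}$$
This system has a fixed number of unknowns and inequalities, and its data have $O(|w|)$ bits. It is separately solvable: use $D=0$ and $f_\sigma(y)=y$ for an accepting inequality, and the zero functions for all others. So the instance of Theorem 2 has fixed size and $\mathrm{OPT}=1/2$.

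*Suppose that $w\notin\mathcal L$.* Let $D$ be the distance to $T$. At each code, let $f_\sigma$ be the maximum acceptance probability from the corresponding configuration, divided by $AM$. Put $f_\sigma(0)=0$ and interpolate linearly. The codes are the multiples of $1/(AM)$ in $(0,1]$, so these functions are admissible. They satisfy (16), and they satisfy (15) on $T$. The right side of (15) minus $f_\sigma(\varphi_a(y))$ is $2$-Lipschitz, so (15) holds everywhere. Hence $\mathrm{ROPT}=1/2$.

*Suppose that $w\in\mathcal L$.* In any $\delta$-solution, (16) gives $D\le M\delta$ on $T$. So on $T$, the inequalities (15) hold without the term $2D(y)$, up to an error of $3M\delta$. Backward induction over the computation tree gives
$$\frac2{3AM}-3M\delta(\tau+1)\le f_{\sigma_{\rm in}}(y_0)\le\frac1{3AM}+\delta.$$
This forces $\delta\ge2^{-O(|w|)}$. By Theorem 2, there is an integer constant $C'$ such that $\mathrm{ROPT}\ge1/2+2^{-C'|w|}$ for all nonempty $w\in\mathcal L$.

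This proves part 1. For part 2, take $c=1/(2C')$. An algorithm with the stated running time, applied with $\varepsilon=2^{-C'|w|}/3$, would decide $\mathcal L$ in time $2^{|w|/2}\,\mathrm{poly}(|w|)$. That contradicts the choice of $\mathcal L$. ∎

## 6 Conclusion

We studied how much a leader facing a Frobenius–Wasserstein ball can gain by drawing the commitment from a lottery. The best lottery attains the infimum of the Bayesian Stackelberg value over the ball, and the gain can be almost the whole payoff range. The value without lotteries is an algebraic number that can be computed exactly. In contrast, it is undecidable whether lotteries add anything to it, and approximating the gain to an accuracy given in binary is EXP-complete. Both lower bounds hold for a fixed game size and a single nominal utility.

Our game sizes come from universal machines, and we have not tried to reduce them. It would be interesting to know whether the problem is decidable with two follower actions, or in security games. Our construction also uses the fact that the adversary trades probability against distance, so it does not cover $t=\infty$ or interval uncertainty. These cases, and moment-based ambiguity sets, remain open.
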